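\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\given}{\,|\,}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A Short Proof of the Null Distribution of the
Generalised Temporal Covariance Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalised temporal covariance measure of \citet{shi2026} tests Granger
non-causality from a single, possibly nonstationary, time series. Their main
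theorem gives the statistic a chi-squared null limit although two regressions
and a weight are fitted on the data being tested. The original proof splits
the score into eight terms, five of which need second-moment calculations. We
replace these calculations by one finite-sample inequality, which follows from
a one-line identity and a single conditioning step. This recovers the whole
theorem, including vector features and estimated weights, and several of its
hypotheses go unused. Beyond elementary probability, we rely only on the
martingale central limit theorem and the von Bahr--Esseen inequality. We also
spell out a measurability convention that the original proof uses, and show by
example that it cannot be discarded.
\end{abstract}

\noindent{\it Keywords:} Algorithmic Stability; Block Deletion; Conditional
Independence; Granger Causality; Martingale Central Limit Theorem.

\section{Introduction}

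A basic question about a multivariate time series is whether one component
helps to predict another once the rest have been accounted for. With a source
$X$, a target $Y$ and adjustment variables $Z$, a negative answer is expressed
by the hypothesis
\begin{equation}\label{eq:null}
H_0:\quad Y_{t+1}\indep \bar X_t\given \{\bar Y_t,\bar Z_t\}
\quad\text{for all }t,
\end{equation}
where a bar denotes the history up to the indicated time. The generalised
temporal covariance measure (GTCM) of \citet{shi2026}, henceforth SS, tests
\eqref{eq:null} by averaging weighted products of regression residuals. Their
Theorem~3.6 shows that the test has the correct asymptotic size without sample
splitting.

The difficulty lies in the cross terms, where a residual multiplies the error
of a fit that has already seen that residual. SS expand the score into an
oracle term and seven remainders, five of them cross terms. These five are
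treated in Lemmas~A.2, A.3, A.5 and~A.6 of their supplement. Each is squared,
and the pairs of distant times are divided into three or more sums, which are
estimated by repeated conditioning.

In this paper we give a short proof based on two observations. The first is
that the estimated weight is bounded and stable, so it can stay in front of
the regression errors without being expanded. This leaves one cross term for
each of the three fitted objects. All three have the same form, and no
weight--regression interaction terms arise. The second observation is that any
real numbers $a_t$ and $a_{ts}$ satisfy
\begin{equation}\label{eq:identity}
\Big(\sum_t a_t\Big)^2
=\sum_{s,t}(a_t-a_{ts})(a_s-a_{st})+\sum_{s,t}a_{st}(2a_t-a_{ts}),
\end{equation}
as one sees by multiplying out and using
$\sum_{s,t}a_{ts}a_s=\sum_{s,t}a_{st}a_t$. We take $a_t$ to be the $t$th
summand of a cross term, refitted without a block of data following time $t$.
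We take $a_{ts}$ to be the same summand with the block following $s$ also
removed, or zero if $s$ is close to $t$. The first sum in \eqref{eq:identity}
can then be bounded pathwise. Every term of the second is the residual at time
$t$ multiplied by a function of the data outside the block following $t$. One
conditioning therefore suffices, whichever of $s$ and $t$ comes first.

The complete proof is Appendix~\ref{app:proof}. Appendix~\ref{app:example}
concerns only the formulation of the theorem and is not used in the proof.

\subsection{Related work}

The GTCM descends from the generalised covariance measure of \citet{shah2020}
for independent observations. We know of no earlier proof of its null limit
other than that of SS.

Comparing fits that omit one and two observations is an established way to
bound a variance; see \citet{bousquet2002} and the account of \citet{lei2025}.
The closest precedent for \eqref{eq:identity} is the double-centring argument
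in Lemma~2 of \citet{chen2022}, who point to earlier uses in the analysis of
cross-validation \citep{austern2020,bayle2020}. Their data are independent, so
the counterpart of our second sum has mean exactly zero. A similar
cancellation gives the discrete Skorokhod isometry
\citep[Section~9]{privault2008}. \citet{cao2025} extend the argument to
dependent data by coupling. They assume $\beta$-mixing, bounded moment
functions and stability under resampling, so their result does not cover the
present setting.

Several steps are taken from SS: passing to deleted fits by Cauchy--Schwarz,
treating nearby times by a crude bound, and estimating maxima over the second
deletion by the product rule and H\"older's inequality. Our oracle limit and
covariance argument are also essentially theirs. What we add is the
observation that, with the weight left in place, all the remaining work
reduces to the single inequality of Lemma~\ref{lem:key}.

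\subsection{Notation}

We observe $(X_t,Y_t,Z_t)\in\R\times\R\times\R^{d_Z}$ at times $1,\dots,K+1$.
Sums and maxima over $s$ and $t$ run through $1,\dots,K$. As in SS,
$H_t^{Y,Z}$ denotes the observations of $(Y,Z)$ up to time $t$ and
$A_t^{Y,Z}$ those after time $t$, and likewise for $(X,Y,Z)$. The Euclidean
norm is $|\cdot|$, and $C$ is a constant, independent of $K$ and $t$, that may
change between occurrences.

Sequences are multiplied and compared termwise. For a sequence $x=(x_t)$ put
\[
\av{x}=\frac1K\sum_t|x_t|,\qquad
\|x\|=\Big(\frac1K\sum_t|x_t|^2\Big)^{1/2},
\]
so that Cauchy--Schwarz reads $\av{xy}\le\|x\|\,\|y\|$. An array $u=(u_{ts})$
gives rise to three sequences, namely its diagonal, envelope and oscillation:
\[
u^\circ_t=u_{tt},\qquad u^*_t=\max_s|u_{ts}|,\qquad
\partial u_t=\max_s|u_{tt}-u_{ts}|.
\]

\section{Method}

We recall the statistic of SS. Fix features $\phi(\bar X_t)\in\R^d$, with $d$
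not depending on $K$, and $H_t^{Y,Z}$-measurable scalar weights $W_t$. Let
\[
f_t=\E[Y_{t+1}\given H_t^{Y,Z}],\quad
g_t=\E[\phi(\bar X_t)\given H_t^{Y,Z}],\quad
\varepsilon_t=Y_{t+1}-f_t,\quad
\xi_t=\phi(\bar X_t)-g_t.
\]
Estimates $\hat f_t,\hat g_t,\hat W_t$ are trained on the whole series and
evaluated at $H_t^{Y,Z}$. The oracle and estimated contributions at time $t$
are
\[
\psi_t=W_t\varepsilon_t\xi_t,\qquad
\hat\psi_t=\hat W_t(Y_{t+1}-\hat f_t)\{\phi(\bar X_t)-\hat g_t\},
\]
and the score, covariance estimator and test statistic are
\begin{gather*}
T^{(K)}=\frac1{\sqrt K}\sum_t\hat\psi_t,\qquad
\hat\Sigma=\frac1K\sum_t\hat\psi_t\hat\psi_t^\top
-\frac1K T^{(K)}\{T^{(K)}\}^\top,\\
Q^{(K)}=\{T^{(K)}\}^\top\hat\Sigma^{-1}T^{(K)}.
\end{gather*}

\section{Theory}

We state the conditions of SS in a form that treats the three fits alike. Each
$q\in\{f,g,W\}$ has an estimation error $\hat h^q_t=q_t-\hat q_t$, and this
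error is paired with a residual:
\[
\rho^f_t=\xi_t,\qquad \rho^g_t=\varepsilon_t,\qquad
\rho^W_t=\varepsilon_t\xi_t.
\]
Let $l_K,r_K\ge1$ be integer window lengths, with $m=l_K+r_K\le K$ for large
$K$. Times $s$ and $t$ are \emph{separated} if $|s-t|\ge m$.

\subsection{Prediction errors}

Put $A_q=\|\hat h^q\|^2$ and $B_q=\|\rho^q\hat h^q\|^2$.

\begin{assumption}[Moments and accuracy]\label{ass:errors}
For some $\delta>0$ and all $t$, we have
$\E[|\varepsilon_t|^{2+\delta}\given H_t^{X,Y,Z}]\le C$ almost surely and
$\E|\xi_t|^4\le C$. Moreover $A_fA_g=o_p(K^{-1})$ and, for $q\in\{f,g,W\}$,
\[
m\,\E[B_q]=o(1),\qquad \E[A_q^2+B_q^2]=O(1).
\]
\end{assumption}

\subsection{Weak temporal dependence}

For separated $s$ and $t$, define
\[
\G^g_{ts}=\G^W_{ts}=\G_t=\sigma\big(H_t^{X,Y,Z},A_{t+r_K}^{X,Y,Z}\big),\qquad
\G^f_{ts}=\sigma\big(H_t^{Y,Z},\phi(\bar X_s),A_{t+r_K}^{Y,Z}\big).
\]
Any independent randomness used by the learners is adjoined to these
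$\sigma$-fields, which leaves the conditional means of the residuals
unchanged. Set
\[
\mu_t=\big|\E[\varepsilon_t\given\G_t]\big|
+\max_{s:\,|s-t|\ge m}\big|\E[\xi_t\given\G^f_{ts}]\big|,
\]
an empty maximum being zero.

\begin{assumption}[Dependence]\label{ass:dependence}
\leavevmode
\begin{enumerate}
\item[(i)] $\sum_t\E[\mu_t^2]=o(K^{-1})$.
\item[(ii)] $K^{-1}\sum_t\E[\psi_t\psi_t^\top]\to\Sigma$ for a
positive-definite $\Sigma$, and the vectors
$\mathcal V_t=\operatorname{vec}\E[\psi_t\psi_t^\top\given H_t^{X,Y,Z}]$
satisfy $\sup_t\|\Cov(\mathcal V_t,\mathcal V_{t+k})\|_F\to0$ as $k\to\infty$.
\end{enumerate}
\end{assumption}

\subsection{Stability of the nuisance estimators}

Let $\Delta_t=\{t+1,\dots,t+r_K\}$. Write $\hat q_t^{-t,s}$ for the fitted
value at time $t$ when all training rows that involve a time in
$\Delta_t\cup\Delta_s$ are discarded; the case $s=t$ is a single deletion. The
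errors of these fits form the array $h^q_{ts}=q_t-\hat q_t^{-t,s}$. Put
\[
S_q=\|\hat h^q-(h^q)^\circ\|^2,\quad D_q=\|\partial h^q\|^2,\quad
\tilde S_q=\|\rho^q\{\hat h^q-(h^q)^\circ\}\|^2,\quad
\tilde D_q=\|\rho^q\partial h^q\|^2.
\]

\begin{assumption}[Stability]\label{ass:stability}
For $q\in\{f,g,W\}$,
\[
S_q=o_p(K^{-1}),\quad m\,\E[\tilde S_q]+K\,\E[\tilde D_q]=o(1),\quad
\E[S_q^2+D_q^2+\tilde S_q^2+\tilde D_q^2]=O(1).
\]
The weights $W_t$, $\hat W_t$ and $\hat W_t^{-t,s}$ are uniformly bounded, and
$\E[D_W^2]=o(K^{-2})$.
\end{assumption}

As in the proof of SS, a deleted block is understood not to re-enter through
evaluation at a separated time. Precisely, for separated $s,t$ and each $q$,
\begin{equation}\label{eq:local}
h^q_{tt},\ \ h^q_{ts},\ \ \rho^q_sh^q_{st},\ \
\hat W_t^{-t,t},\ \ \hat W_t^{-t,s},\ \ \hat W_s^{-s,t}
\quad\text{are $\G^q_{ts}$-measurable.}
\end{equation}

\begin{remark}[Local evaluation]\label{rem:local}
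Convention \eqref{eq:local} asks for nothing beyond what SS use. For the
weights it is their Assumption~B.2(i). The other variables are factors that
they take outside conditional expectations given $\G^q_{ts}$ in their
Lemmas~A.2, A.3 and~A.5. Their Lemma~A.6 cites a local-evaluation remark for
this purpose, but that remark is absent from the text.

Under their assumptions, \eqref{eq:local} holds when $\hat f$ is trained on
$(Y,Z)$ and the features and regression predictors at time $s$ involve only
the times $s-l_K+1,\dots,s$. Indeed, their Assumption~3.2(i) makes $f_s$ and
$g_s$ functions of the same window, and $\{s-l_K+1,\dots,s+1\}$ misses
$\Delta_t$ when $s$ and $t$ are separated. Appendix~\ref{app:example} shows
that the theorem is false if no such convention is made.
\end{remark}

\subsection{Null distribution and size control}

\begin{theorem}[Shi and Shah, Theorem 3.6]\label{thm:main}
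In the setting above, including \eqref{eq:local}, let $H_0$ and
Assumptions~\ref{ass:errors}--\ref{ass:stability} hold. Then
\[
T^{(K)}\xrightarrow{d}\mathcal N_d(0,\Sigma),\qquad
\hat\Sigma\xrightarrow{p}\Sigma,\qquad
Q^{(K)}\xrightarrow{d}\chi^2_d,
\]
and $\Pr\{Q^{(K)}>\chi^2_{d,1-\alpha}\}\to\alpha$ for all $\alpha\in(0,1)$.
\end{theorem}

Every requirement of Assumptions~\ref{ass:errors}--\ref{ass:stability} appears
in Assumptions~3.1, 3.2, 3.4, B.1 or~B.2 of SS, except for the bounds on
$\E[A_W^2]$ and $\E[S_W^2]$, which are automatic for bounded weights. In the
other direction, we do not use their conditions $A_q=o_p(1)$ and
$m=O(\log K)$, their positive lower bound on the weights, or their
Assumption~B.1(ii).

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Decomposition and oracle martingale limit}

Since $\Sigma$ is invertible, the claims about $Q^{(K)}$ follow from the first
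two limits by Slutsky's theorem. By the Cram\'er--Wold device and
polarisation, it suffices to prove those limits for $\lambda^\top T^{(K)}$ and
$\lambda^\top\hat\Sigma\lambda$, where $\lambda$ is a fixed unit vector.
Replace $\xi_t$, $\hat h^g_t$ and $h^g_{ts}$ by their inner products with
$\lambda$, and $\Sigma$ by $\lambda^\top\Sigma\lambda$, keeping all
$\sigma$-fields as they are. This preserves \eqref{eq:local} and increases
none of the quantities bounded in the assumptions. From now on everything is
therefore scalar.

Expanding $\hat\psi=\hat W(\varepsilon+\hat h^f)(\xi+\hat h^g)$ gives
\begin{equation}\label{eq:decomp}
\hat\psi-\psi
=\rho^f\hat W\hat h^f+\rho^g\hat W\hat h^g-\rho^W\hat h^W
+\hat W\hat h^f\hat h^g.
\end{equation}
The last term contributes at most $C(KA_fA_g)^{1/2}=o_p(1)$ to $T^{(K)}$, by
Cauchy--Schwarz. The first three are the \emph{cross terms}.

We use two classical facts about martingale differences $z_t$, where $z_t$ is
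$\mathcal F_{t+1}$-measurable and $\E[z_t\given\mathcal F_t]=0$.
\begin{enumerate}
\item[(a)] If $K^{-1}\sum_t\E[z_t^2\given\mathcal F_t]$ tends in probability
to a constant $\sigma^2$, and $K^{-p}\sum_t\E|z_t|^{2p}\to0$ for some $p>1$,
then $K^{-1/2}\sum_tz_t\xrightarrow{d}\mathcal N(0,\sigma^2)$
\citep[Corollary~3.1]{hall1980}.
\item[(b)] For $1\le p\le2$, $\E|\sum_tz_t|^p\le2\sum_t\E|z_t|^p$
\citep{vonbahr1965}.
\end{enumerate}

\begin{lemma}[Oracle limit]\label{lem:oracle}
$K^{-1/2}\sum_t\psi_t\xrightarrow{d}\mathcal N(0,\Sigma)$ and
$\|\psi\|^2\xrightarrow{p}\Sigma$.
\end{lemma}

\begin{proof}
Under $H_0$, the $\psi_t$ are martingale differences for
$\mathcal F_t=\sigma(H_t^{X,Y,Z})$. Let $v_t=\E[\psi_t^2\given\mathcal F_t]$
and $p=1+\min(\delta,2)/2$. Conditioning on $\mathcal F_t$ and using
Assumption~\ref{ass:errors}, we get $\E|\psi_t|^{2p}\le C$ and
$\E[v_t^2]\le C\,\E[\xi_t^4]\le C$. By Assumption~\ref{ass:dependence}(ii),
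\[
\Var\Big(\frac1K\sum_tv_t\Big)
\le\frac2K\sum_{k=0}^{K-1}\sup_t|\Cov(v_t,v_{t+k})|\to0,
\]
and so $K^{-1}\sum_tv_t\xrightarrow{p}\Sigma$. Now (a) gives the first claim.
The second follows because
$\E|K^{-1}\sum_t(\psi_t^2-v_t)|^p\le CK^{1-p}\to0$ by (b).
\end{proof}

\subsection{Control of the nuisance remainders}

The next lemma holds for arbitrary real random variables and uses none of the
assumptions above.

\begin{lemma}[Deletion inequality]\label{lem:key}
Let $\rho_t$ be integrable, let $\eta_t\ge0$, and let $u=(u_{ts})$ be a random
array with $\E\|\rho u^*\|^2<\infty$. Suppose that for all separated $s,t$
there is a $\sigma$-field $\G_{ts}$ for which $u_{tt}$, $u_{ts}$ and
$\rho_su_{st}$ are measurable and $|\E[\rho_t\given\G_{ts}]|\le\eta_t$. Then
\begin{equation}\label{eq:key}
\E\Big(\frac1{\sqrt K}\sum_t\rho_tu_{tt}\Big)^2
\le2m\,\E\|\rho u^*\|^2+K\,\E\big[\av{\rho\,\partial u}^2\big]
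+3K\,\E\big[\av{\eta u^*}\av{\rho u^*}\big].
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:identity} with $a_t=\rho_tu_{tt}$ and
$a_{ts}=\rho_tu_{ts}\mathbf 1\{|s-t|\ge m\}$.

A term of the first sum is at most
$|\rho_t|\partial u_t\,|\rho_s|\partial u_s$ if $s$ and $t$ are separated, and
otherwise equals $a_ta_s\le(a_t^2+a_s^2)/2$. For each $t$, fewer than $2m$
values of $s$ are of the latter kind. The first sum is thus at most
$K^2\av{\rho\,\partial u}^2+2mK\|\rho u^*\|^2$.

A term of the second sum vanishes unless $s$ and $t$ are separated. In that
case it is integrable and equals $\rho_t$ times the $\G_{ts}$-measurable
variable $\rho_su_{st}(2u_{tt}-u_{ts})$. Conditioning on $\G_{ts}$ bounds its
mean by $3\E[\eta_tu_t^*\,|\rho_s|u_s^*]$. Sum over $s$ and $t$, add the bound
on the first sum, and divide by $K$.
\end{proof}

\begin{lemma}[Cross terms]\label{lem:cross}
Each cross term in \eqref{eq:decomp} contributes $o_p(1)$ to $T^{(K)}$.
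\end{lemma}

\begin{proof}
Fix $q\in\{f,g,W\}$ and drop it from superscripts. The cross term is
$\rho\hat w\hat h$, where we set
\[
(\hat w_t,\ w_{ts},\ \eta_t)=
\begin{cases}
(\hat W_t,\ \hat W_t^{-t,s},\ \mu_t)&\text{if }q\in\{f,g\},\\
(-1,\ -1,\ |\xi_t|\mu_t)&\text{if }q=W.
\end{cases}
\]
Put $u_{ts}=w_{ts}h_{ts}$. Since
$\hat w\hat h-u^\circ=(\hat w-w^\circ)\hat h+w^\circ(\hat h-h^\circ)$ and
$\E\|\rho\|^2\le C$, Cauchy--Schwarz gives
\[
\sqrt K\,\av{\rho(\hat w\hat h-u^\circ)}
\le(KS_WB_q)^{1/2}+C\|\rho\|(KS_q)^{1/2}=o_p(1).
\]
It remains to show that $K^{-1/2}\sum_t\rho_tu_{tt}=o_p(1)$.

From $h^*\le|\hat h|+|\hat h-h^\circ|+\partial h$ we obtain
$\|h^*\|^2\le3(A_q+S_q+D_q)$ and
$\|\rho h^*\|^2\le3(B_q+\tilde S_q+\tilde D_q)$. As $m\le K$,
Assumptions~\ref{ass:errors} and~\ref{ass:stability} yield
\begin{equation}\label{eq:envelope}
m\,\E\|\rho h^*\|^2=o(1),\qquad
\E\big[\|h^*\|^4+\|\rho h^*\|^4+\|\xi\|^4\big]=O(1).
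\end{equation}
Lemma~\ref{lem:key} applies by \eqref{eq:local} and the definition of $\mu_t$;
for $q=W$, note that $\xi_t$ is $\G_t$-measurable. Because $w$ is bounded, and
so is $h$ when $q=W$,
\[
u^*\le Ch^*,\qquad
\partial u\le C\,\partial h+h^*\partial w,\qquad
\eta u^*\le C\mu(h^*+|\xi|).
\]
Also $\|\partial w\|^2\le D_W$. By Cauchy--Schwarz, the three terms on the
right of \eqref{eq:key} are therefore at most $C$ times
\[
m\,\E\|\rho h^*\|^2,\qquad
K\,\E[\tilde D_q]+\E\big[KD_W\cdot\|\rho h^*\|^2\big],\qquad
\E\big[K\|\mu\|\cdot(\|h^*\|+\|\xi\|)\|\rho h^*\|\big].
\]
Assumptions~\ref{ass:stability} and~\ref{ass:dependence}(i) say that
$K\,\E[\tilde D_q]\to0$ and that $KD_W$ and $K\|\mu\|$ tend to zero in $L^2$.
By \eqref{eq:envelope}, the first term tends to zero and the factors
multiplying $KD_W$ and $K\|\mu\|$ are bounded in $L^2$. Hence all three terms
are $o(1)$.
\end{proof}

Together, \eqref{eq:decomp} and Lemmas~\ref{lem:oracle} and~\ref{lem:cross}
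give $T^{(K)}\xrightarrow{d}\mathcal N(0,\Sigma)$.

\subsection{Covariance consistency}

Take norms in \eqref{eq:decomp}. Since $\|\hat h^f\hat h^g\|^2\le KA_fA_g$,
\[
\big|\,\|\hat\psi\|-\|\psi\|\,\big|
\le C\big\{B_f^{1/2}+B_g^{1/2}+B_W^{1/2}+(KA_fA_g)^{1/2}\big\}=o_p(1).
\]
By Lemma~\ref{lem:oracle} and $T^{(K)}=O_p(1)$, it follows that
$\hat\Sigma=\|\hat\psi\|^2-\{T^{(K)}\}^2/K\xrightarrow{p}\Sigma$. This proves
Theorem~\ref{thm:main}.\qed

\section{An Example for the Local Evaluation Convention}\label{app:example}

We construct a contrived learner that recovers deleted observations from the
history at which it is evaluated. It meets all the numbered assumptions of SS
but not \eqref{eq:local}, and the conclusion of the theorem fails.

Take $l_K=r_K=1$, $\phi(\bar X_t)=X_t$, $W_t=\hat W_t=1$ and $\hat f_t=0$. Let
the $X_j$ and $N_0,\dots,N_{K-1}$ be standard normal and the $Y_j$ uniform on
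$\{-1,1\}$, all independent. For $1\le t\le s<K$, put
\[
b_{ts}=K^{-1/2}N_0+K^{-1/4}N_t-K^{-3/4}N_s\mathbf 1\{s>t\},\qquad
\gamma_{ts}=Y_{t+1}b_{ts}.
\]
We store these numbers in $Z$ by the standard device of additive secret
sharing. Independently for each pair $(t,s)$, draw one share in $[0,1)$ for
each $j\in\{1,\dots,K\}\setminus\{t+1,s+1\}$, uniformly subject to the shares
summing to $\Phi(\gamma_{ts})$ modulo one. Here $\Phi$ is the standard normal
distribution function. A complete set of shares determines $\gamma_{ts}$,
whereas an incomplete set is independent noise. Let $Z_j$ encode all shares
with index $j$ as one real number, and let $Z_{K+1}=0$.

\smallskip\noindent\textit{\textbf{The process.}}
Fix $s<K$. The observations at times other than $s+1$ are a function of the
$X_j$, the other $Y_j$, independent noise, and the vectors $(b_{ts})_{t<s}$
and $(Y_{s+1}b_{sv})_{v\ge s}$. For $t<s\le v$,
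\[
\Cov(b_{ts},b_{sv})=K^{-1}-K^{-3/4}K^{-1/4}=0.
\]
The Gaussian vector $(b_{sv})_{v\ge s}$ is thus independent of
$(b_{ts})_{t<s}$. It is also symmetric, so $Y_{s+1}$ is independent of all
observations at other times, as is $Y_{K+1}$. In addition, $X$ is an i.i.d.\
sequence independent of $(Y,Z)$. Hence $H_0$ and all the dependence
assumptions of SS hold, with $f_t=g_t=\mu_t=0$ and $\Sigma=1$.

\smallskip\noindent\textit{\textbf{The learner.}}
Train $\hat g$ by storing the rows $(X_j,Z_j)$, $j\le K$. At time $t<K$ it
pools the stored rows with $H_t^{Y,Z}$ and returns $\gamma_{ts}$ for the least
$s$ whose shares are all available. At time $K$, or if there is no such $s$,
it returns zero. For $t<K$ we then have $\hat g_t=\gamma_{tt}$, while
$\hat g_t^{-t,s}$ equals $\gamma_{ts}$ if $t<s<K$ and $\gamma_{tt}$ otherwise.
Consequently
\[
S_g=\tilde S_g=0,\qquad D_g=\tilde D_g\le K^{-3/2}\max_{s<K}N_s^2,\qquad
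\E[A_g^2]=\E[B_g^2]=O(K^{-1}),
\]
and all the accuracy and stability assumptions hold. Nevertheless
\[
T^{(K)}=\frac1{\sqrt K}\sum_tY_{t+1}X_t-N_0+o_p(1)
\xrightarrow{d}\mathcal N(0,2),\qquad \hat\Sigma\xrightarrow{p}1.
\]

The law above depends on $K$. To obtain a single process, concatenate
independent copies of lengths $4!,5!,\dots$. When time $K+1$ ends a copy, use
the learner on that copy, and in all other cases return zero. The assumptions
still hold, and the same limits occur along the ends of the copies.

\end{document}
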